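\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}

\title{Local ground states and pure states on the Bethe lattice\\ with an arbitrarily weak long-range interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spin configuration is $k$-stable if no flip of at most $k$ spins lowers its energy. Biroli and Monasson conjectured that, as $k\to\infty$, the entropy of these configurations tends to the zero temperature complexity of the pure states. We prove this on the Bethe lattice of any connectivity, for i.i.d.\ couplings of finite variance, in the presence of a Sherrington--Kirkpatrick interaction of any nonzero strength. States are counted either as disjoint, almost invariant, clustering measures, or as slow modes of the Metropolis dynamics. The same entropy is obtained for every $k=f(N)$ with $1\ll f(N)\ll N$. The results are quenched, hold at every energy, and assume nothing about replica symmetry. If the law of the couplings has no atoms, then removing the long-range interaction after the other limits gives back the $k\to\infty$ entropy of the unperturbed Bethe lattice.
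\end{abstract}

\section{Introduction}

The mean field theory of glasses is built on the complexity, the logarithm of the number of pure states divided by the number $N$ of spins. At zero temperature one would like to obtain it by counting configurations. When the connectivity is finite, stability against single flips is too weak a requirement for this purpose. Biroli and Monasson \cite{BM} proposed to count the $k$-stable configurations, and to let $k\to\infty$ after $N\to\infty$. They tested their conjecture on a Sherrington--Kirkpatrick (SK) model with additional finite couplings, by an annealed computation to first order in the density of those couplings.

The zero temperature cavity method of M\'ezard and Parisi \cite{MP} rests on a related notion. Their local ground states are stable against $f(N)$ flips, for some diverging function $f$ whose choice is left open. Pagnani, Parisi and Rati\'eville \cite{PPR} computed the entropy of $1$-stable configurations on the Bethe lattice, and closed their paper by asking how the large $k$ limit, the local ground states and the pure states are related.

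One direction is easy to believe: as $T\to0$, a pure state should concentrate on configurations that no finite flip improves \cite{BM}. The converse is the real problem. A $k$-stable configuration can be marginal, with large excitations of almost no cost. It then has no evident reason to resist $k+1$ flips, or $\ln N$ flips, for which the loops of the lattice matter, or any positive temperature.

Earlier work does not address this converse at the level of quenched entropies. The complexity was computed by nonrigorous methods for the SK model in \cite{BrM} and for the Bethe lattice in \cite{MP,Rizzo}. Newman and Stein \cite{NS} studied $k$-stable configurations in finite dimension. For fully connected models the annealed number of local minima is known rigorously \cite{ADLO,MW}. The second moment method shows that the SK model has gapped minima, whose local fields stay away from zero \cite{DGZ,MSS}. Such minima trap the dynamics \cite{Sellke} and are hard to find \cite{HS}. That method, however, can work only where quenched and annealed entropies agree. For SK local minima it fails below the energy $-0.672$ \cite{BrM,DGZ}.

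Here we compare the different counts without computing any of them. We add to the Bethe lattice an SK interaction of strength $\kappa$. For every $\kappa>0$ we prove that the $k\to\infty$ entropy, the entropy of local ground states for any $1\ll f(N)\ll N$, and the zero temperature complexity all coincide (Theorem~\ref{t1}). The theorem also covers the model of \cite{BM} and the SK model. For continuous couplings, the common value tends as $\kappa\to0$ to the $k\to\infty$ entropy of the unperturbed Bethe lattice (Theorem~\ref{t2}). We define states through the Gibbs measure and through the dynamics, and do not count solutions of the TAP equations as in \cite{BM}.

The proof resamples a small part of the long-range interaction. The cavity equations show that this makes a given marginal configuration strictly stable with probability at least $e^{-\theta N}$, where $\theta$ is as small as we wish. That is an annealed statement. We then prove that, among exponentially many configurations, events of such small cost occur for many configurations in a \emph{typical} sample (Lemma~\ref{steer}). This lemma takes the place of the second moment method.

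The paper is organized as follows. Section~\ref{sys} defines the model and states the results. Section~\ref{cav} relates stability on the lattice to stability on a tree. Section~\ref{gap} turns marginal configurations into wells with extensive barriers. Section~\ref{long} treats $\kappa>0$, and Section~\ref{pure} the limit $\kappa\to0$.

\section{The system under study}\label{sys}

\subsection{The model}

The Bethe lattice is the uniformly random $d$-regular graph on $N$ vertices, with $d\ge3$ fixed. ``With high probability'' (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. We allow any graph $G$ on $\{1,\dots,N\}$ whose degrees are at most $d$ and which satisfies the following condition.

\begin{itemize}
\item[(G)] For every $\varphi>0$ and every small enough $\delta>0$, w.h.p.\ the subgraph induced by any set of at most $\delta N$ vertices becomes a forest after deleting at most $\varphi\delta N$ edges.
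\end{itemize}

The chain and the graph without edges satisfy (G). So does the Bethe lattice. Indeed, for small $\delta$, w.h.p.\ every set $S$ with $|S|\le\delta N$ spans at most $(1+\varphi)|S|$ edges \cite[Sec.~4.6]{HLW}. Apply this to the union of those components of $S$ which contain a cycle. At most $\varphi|S|$ of them have more than $1/\varphi$ vertices, and $o(N)$ are smaller because short cycles are rare. Hence $2\varphi|S|+o(N)$ deletions suffice.

Condition (G) implies that, for fixed $\ell$, only $o(N)$ vertices lie on cycles of length at most $\ell$. Otherwise a union of $\lfloor\delta N/\ell\rfloor$ disjoint short cycles would violate it with $\varphi=1/(2\ell)$.

The Hamiltonian on $\{\pm1\}^N$ is
\begin{equation}\label{ham}
H(\s)=-\sum_{uv\in G}J_{uv}\s_u\s_v-\frac\kappa2\,\s\cdot W\s,\qquad \kappa\ge0 .
\end{equation}
The $J_e$ are i.i.d.\ with finite second moment. The matrix $W$ is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. The three objects $G,J,W$ are independent.

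\subsection{What is counted}

For an interval $I$, the \emph{window} $I$ is the set of $\s$ with $H(\s)/N\in I$. Let $\cN_k(I)$ be the number of $k$-stable configurations in the window.

Let $\pi\propto e^{-H/T}$ be the Gibbs measure. The Metropolis dynamics, with one attempt per spin and unit time, has Dirichlet form
\[
\cD(\psi)=\sum_{\{\s,\s'\}}\min\{\pi(\s),\pi(\s')\}\,\big(\psi(\s)-\psi(\s')\big)^2 ,
\]
where the sum runs over pairs differing in one spin. We count states in two ways.

\emph{Statically}, a pure state is a nonempty set $\Lambda$ of configurations such that
\begin{equation}\label{ps}
\cD(1_\Lambda)\le\sqrt N\,\pi(\Lambda),\qquad
\frac1{N^2}\sum_{u,v}\mathrm{Cov}_{\pi(\cdot|\Lambda)}(\s_u,\s_v)^2\le N^{-1/4}.
\end{equation}
The first condition says that a vanishing fraction of the attempted moves leave $\Lambda$. The second is clustering. The exponents are fixed for definiteness. Let $\cP_T(I)$ be the largest number of disjoint pure states contained in the window.

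\emph{Dynamically}, following \cite{GS,BK}, we count slow modes. Fix any rates $\omega_N$ with $e^{-N}\le\omega_N=o(N)$. Let $\cM_T(I)$ be the largest dimension of a space of functions, supported in the window, on which $\cD(\psi)\le\omega_N\pi(\psi^2)$. In particular $\cM_T(\R)$ is the number of relaxation rates of the dynamics that are at most $\omega_N$.

The quenched entropy of a count $X$ is
\[
\Phi[X]=\limsup_{N\to\infty}\frac1N\,\E\ln(1+X).
\]
Our proofs apply equally to the lower limit, or along any subsequence. Fix any $f$ with $f(N)\to\infty$ and $f(N)=o(N)$. We compare five entropies:
\begin{gather}
s_\infty(I)=\lim_{k\to\infty}\Phi[\cN_k(I)],\qquad
s_f(I)=\Phi[\cN_{f(N)}(I)],\qquad
s_{\rm ext}(I)=\lim_{\delta\to0}\Phi[\cN_{\delta N}(I)],\nonumber\\
\Sigma_{\rm st}(I)=\lim_{T\to0}\Phi[\cP_T(I)],\qquad
\Sigma_{\rm dyn}(I)=\lim_{T\to0}\Phi[\cM_T(I)].\label{five}
\end{gather}
The limits in $T$ may be read as upper or as lower limits. The value of an entropy \emph{at energy $E$} is its limit on $I=(E-\alpha,E+\alpha)$ as $\alpha\to0$. Its \emph{total} value is the one for $I=\R$.

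\subsection{Results}

\begin{theorem}\label{t1}
Assume {\rm(G)} and $\kappa>0$. The five entropies \eqref{five} coincide at every energy, and so do their total values. Moreover, if $f$ and $f'$ both diverge and are $o(N)$, then
\[
\frac1N\ln\frac{\cN_{f(N)}(\R)}{\cN_{f'(N)}(\R)}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

In the next statement a superscript records the value of $\kappa$.

\begin{theorem}\label{t2}
Let $G$ be the Bethe lattice, with any $d\ge3$, and suppose that the law of the couplings has no atoms. Let $X$ be any of the five entropies. Then, for every $E$,
\[
s^0_\infty(E)=\lim_{\alpha\to0}\,\lim_{\kappa\downarrow0}X^\kappa\big((E-\alpha,E+\alpha)\big),
\qquad
s^0_\infty(\R)=\lim_{\kappa\downarrow0}X^\kappa(\R).
\]
The inner limit in the first formula may be read as an upper or as a lower limit.
\end{theorem}

Call a configuration $\eta$-gapped if every single flip raises its energy by at least $\eta$.

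\begin{corollary}\label{sk}
In the SK model, at every energy, the quenched entropy of the $\eta$-gapped configurations tends to that of all $1$-stable configurations. Here $\eta\to0$ before the window shrinks.
\end{corollary}

\subsection{Notation}

We write $I^\alpha$ for the $\alpha$-neighborhood of $I$, and $h$ for the binary entropy function. For $\delta\le1/2$, a Hamming ball of radius $\delta N$ has at most $e^{h(\delta)N}$ points. Given $\s$, put
\[
x_{uv}=J_{uv}\s_u\s_v,\qquad b_v=\kappa\,\s_v(W\s)_v,\qquad M_v=|b_v|+\sum_{e\ni v}|x_e| .
\]
For a set $S$ of vertices, let $\partial S$ be the set of edges with exactly one end in $S$, and let $b(S)=\sum_{v\in S}b_v$. Let $\s^S$ be $\s$ with $S$ flipped, and let $\s_S$ equal $\s$ on $S$ and $0$ elsewhere. Then
\begin{equation}\label{cost}
\tfrac12\big[H(\s^S)-H(\s)\big]=c_b(S)-\kappa\,\s_S\cdot W\s_S,
\qquad c_b(S):=\sum_{e\in\partial S}x_e+b(S).
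\end{equation}
We call $c_b(S)$ the cost of $S$. For fixed $\s$, a covariance computation gives
\begin{equation}\label{law}
\big(\s_v(W\s)_v\big)_v\overset{\rm law}{=}\big(z_v+z_0/\sqrt N\big)_v ,
\end{equation}
where $z_0,\dots,z_N$ are independent standard Gaussians.

W.h.p.\ we have $\|W\|_{\rm op}\le3$, $\max|W_{uv}|\le N^{-1/3}$ and $\sum_eJ_e^2=O(N)$. We work on this event. For all $\s$ and $S$ it gives
\begin{equation}\label{apriori}
\|M\|_2\le C\sqrt N,\qquad |H(\s^S)-H(\s)|\le C\sqrt{N|S|},
\end{equation}
with a constant $C$ that stays bounded as $\kappa\to0$.

\section{The cavity equations}\label{cav}

\subsection{Stability on the tree}

Consider any pair $(x,b)$ of real weights on the edges and vertices of $G$, and define $M$ and $c_b$ from it as above. The pair is \emph{almost $k$-stable} if there is a set $B$ of at most $N/k$ vertices such that
\[
c_b(S)\ge-1/k\quad\text{for every connected $S$ with $|S|\le k$ and $S\cap B=\emptyset$.}
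\]
A configuration is almost $k$-stable if its pair is. Let $\cA_k(I)$ be the number of such configurations in the window. It is nonincreasing in $k$, and we put
\[
s_*(I)=\lim_{k\to\infty}\Phi[\cA_k(I)] .
\]
All five entropies will be compared with $s_*$. By \eqref{cost} and the bound on the entries of $W$, w.h.p.\ $\cN_k(I)\le\cA_k(I)$.

Lift $(x,b)$ to the universal covering tree of each component of $G$. A \emph{subtree} is a finite, nonempty, connected set of vertices of the cover, and its cost is computed in the cover. The pair is \emph{tree-stable} if all subtrees have nonnegative cost.

Tree-stability follows from the existence of numbers $y_{u\to v}$ on the directed edges of $G$ such that
\begin{equation}\label{sub}
y_{u\to v}\le x_{uv},\qquad y_{u\to v}\le b_u+\sum_{w\ne v}y_{w\to u},\qquad 0\le b_u+\sum_wy_{w\to u},
\end{equation}
where $w$ runs over the neighbors of $u$. To see this, root a subtree $S$. Add the third inequality at the root to the second one at every other vertex $u$, taking for $v$ the parent of $u$. The internal edges cancel, and the first inequality gives $c_b(S)\ge0$. This is a form of the local optimality of zero temperature cavity solutions \cite{BM,WF}.

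\begin{lemma}\label{compl}
For all $C_0,\rho>0$ there is $k$ such that w.h.p.\ the following holds. For every almost $k$-stable pair with $\|M\|_2\le C_0\sqrt N$ there is a field $a$, with $0\le a\le M$ and $\|a\|_1\le\rho N$, such that $(x,b+a)$ is tree-stable.
\end{lemma}

\begin{proof}
Start from $y^0_{u\to v}=x_{uv}$ and iterate
\[
y^{m+1}_{u\to v}=\max\Big\{-|x_{uv}|,\ \min\Big(x_{uv},\,b_u+\sum_{w\neq v}y^m_{w\to u}\Big)\Big\}.
\]
The map is monotone and $y^1\le y^0$. Hence the iterates decrease, and they stay in $[-|x_{uv}|,|x_{uv}|]$. Given $n$, there is therefore $m<n$ with $\|y^m-y^{m+1}\|_1\le2C_0N/n$. Let $a_u$ be the least nonnegative number such that $y^m$ satisfies \eqref{sub} at $u$ with $b_u+a_u$ in place of $b_u$. Then $a_u\le M_u$, and $(x,b+a)$ is tree-stable.

Suppose that the ball of radius $n+1$ around $u$ induces a tree, avoids $B$ and has at most $k$ vertices. If the truncation at $-|x|$ were omitted, each of the numbers
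\[
x_{uv}+b_u+\sum_{w\ne v}y^m_{w\to u},\qquad b_u+\sum_wy^m_{w\to u}
\]
would be the cost of a connected set in this ball. The truncation only increases them, so they are at least $-1/k$. It follows that $y^{m+1}_{u\to v}\le b_u+\sum_{w\ne v}y^m_{w\to u}+1/k$, and so
\[
a_u\le\frac1k+\sum_v\big(y^m_{u\to v}-y^{m+1}_{u\to v}\big).
\]
For $k\ge d^{n+2}$, the other vertices number at most $d^{n+2}N/k+o(N)$. On them we use $a\le M$ and the Cauchy--Schwarz inequality. Altogether
\[
\frac{\|a\|_1}N\le\frac1k+\frac{2C_0}n+C_0\sqrt{d^{n+2}/k+o(1)} .
\]
Choose $n$ large, and then $k$.
\end{proof}

\subsection{From the tree back to the lattice}

\begin{lemma}\label{barrier}
For every $\varphi>0$ and every small enough $\delta>0$, w.h.p.\ the following holds. Let $\s$ be a configuration, $\eta\ge0$ a constant and $a\ge0$ a field such that $(x,b+a-\eta)$ is tree-stable. Then
\[
\tfrac12\big[H(\s^S)-H(\s)\big]\ge\eta|S|-\|a\|_1-\varphi\delta N\qquad\text{whenever }|S|\le\delta N .
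\]
\end{lemma}

\begin{proof}
There are at most $e^{(h(\delta)+\delta)N}$ vectors $\s_S$ with $|S|\le\delta N$, and each $\s_S\cdot W\s_S$ is Gaussian of variance at most $2\delta^2N$. So w.h.p.\ all these variables are at most $3\delta N\sqrt{h(\delta)+\delta}$. For small $\delta$, the term $\kappa\,\s_S\cdot W\s_S$ in \eqref{cost} is thus at most $\varphi\delta N/2$.

Take a spanning forest of the graph induced by $S$, and let $O$ be the set of induced edges it omits. Each tree of the forest lifts to a subtree. Summing the costs of these subtrees gives
\[
c_b(S)\ge\eta|S|-\|a\|_1-2\sum_{e\in O}|J_e| .
\]
Choose $R$ with $d\,\P(|J|>R)\le1/2$, and call an edge strong if $|J_e|>R$. We take a forest that extends a maximal forest of the strong edges inside $S$. The ends of a strong edge of $O$ are then joined by another path of strong edges.

For each $\ell$, the expected sum of $|J_e|$ over all edges of $G$ whose ends are so joined is at most $\E|J|\,\big(o(N)+dN\sum_{n\ge\ell}2^{-n}\big)$. This sum is therefore $o(N)$ in probability. The remaining edges of $O$ contribute at most $R|O|$, which is at most $\varphi\delta N/8$ for small $\delta$, by (G).
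\end{proof}

\subsection{Resonances}

From now on we assume that
\begin{equation}\label{ass}
\kappa>0,\qquad\text{or}\qquad \kappa=0\text{ and the hypotheses of Theorem~\ref{t2} hold.}
\end{equation}
A vertex $u$ is \emph{$(L,\tau)$-resonant} for $\s$ if there are a connected set $S\ni u$ with $|S|\le L$ and a choice of signs such that
\[
\Big|b(S)+\sum_{e\in\partial S}\pm J_e\Big|\le\tau .
\]

\begin{lemma}\label{res}
For all $L$ and $\rho>0$ there is $\tau>0$ such that w.h.p.\ no configuration has more than $\rho N$ vertices that are $(L,\tau)$-resonant.
\end{lemma}

\begin{proof}
For a given $u$, the number of sets and signs is at most a constant $C_L$.

Let $\kappa>0$. Fix $\s$, use \eqref{law}, and condition on $G$, $J$ and $z_0$. Each vertex is resonant with probability at most $C_L\tau/\kappa$, and vertices at mutual distance greater than $2L$ are so independently. Any $\rho N$ vertices include $\rho N/d^{2L+1}$ at such distances. A union bound over $\s$ and over these sets gives the estimate $4^N(C_L\tau/\kappa)^{\rho N/d^{2L+1}}$, which tends to zero for small $\tau$.

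Let $\kappa=0$. Now resonance does not depend on $\s$. The Bethe lattice is connected w.h.p., so $\partial S\neq\emptyset$. Given $G$, a vertex is thus resonant with probability at most
\begin{equation}\label{q}
q(L,\tau)=C_L\sup_t\P(|J-t|\le\tau).
\end{equation}
This tends to zero with $\tau$, because $J$ has no atoms. The same independence holds as before, so the number of resonant vertices has variance $O(N)$, and Chebyshev's inequality concludes.
\end{proof}

\section{Opening a gap}\label{gap}

\subsection{One configuration}

We now apply a weak random field of size $\zeta$ to a tree-stable pair. We ask that afterwards every tree, however large, have a cost proportional to its size.

\begin{lemma}\label{cheap}
For every $p\in(0,1/2)$ there is $\zeta_0>0$, and for every $\zeta\in(0,\zeta_0]$ there is $\rho_0>0$, such that w.h.p.\ the following holds. Let $\s$ be a configuration and $a\ge0$ a field with $\|a\|_1\le\rho_0N$, such that $(x,b+a)$ is tree-stable. Let $\|b'-b\|_2\le p\zeta\sqrt N$. Then a standard Gaussian vector $z\in\R^N$ satisfies
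\begin{equation}\label{event}
c_{b'+a+\zeta z}(S)\ge p\zeta|S|\quad\text{for every $S$ that induces a tree in $G$}
\end{equation}
with probability at least $e^{-38p^2N}$.
\end{lemma}

\begin{proof}
Put $\bar b=b+a$. Define $K$ by $2^de^{-pK}=p^2/2$, and fix an integer $L\ge\max(K/p,\,8dK^3/p^3)$.

\emph{Step 1: cavity fields.} For $\eta>0$, let $g_u$ be the minimum of $c_{\bar b+\eta}(S)$ over the subtrees containing a given lift of $u$. Let $g_{u\to v}$ be the minimum of $c_{\bar b+\eta}(S)-x_{uv}$ over those which do not contain the adjacent lift of $v$. The minima exist because $c_{\bar b+\eta}(S)\ge\eta|S|$. With $y_{u\to v}=\min(x_{uv},g_{u\to v})$, they obey
\[
g_{u\to v}=\bar b_u+\eta+\sum_{w\ne v}y_{w\to u},\qquad g_u=\bar b_u+\eta+\sum_wy_{w\to u}\ge0 .
\]
Root a subtree $S$ at $o$ and direct all edges towards $o$. Summing these equations over $S$ gives
\begin{equation}\label{decomp}
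c_{\bar b+\eta}(S)=g_o+\sum_{u\to v\text{ inside }S}(g_{u\to v}-x_{uv})_+
+\sum_{u\to v\text{ in }\partial S}(x_{uv}-g_{u\to v})_+ .
\end{equation}
Thus every edge has a preferred status, inside $S$ or on its boundary, and the other status costs $|g_{u\to v}-x_{uv}|$.

\emph{Step 2: ties are rare.} Call $u\to v$ a \emph{tie} if $|g_{u\to v}-x_{uv}|\le K\zeta$. Let $D$ be the set of vertices $v$ such that $g_v\le K\zeta$ or some $u\to v$ is a tie. We claim that, for suitable $\zeta_0$ and $\rho_0$, there is $\eta\in[p\zeta,2p\zeta]$ with
\begin{equation}\label{D}
|D|\le p^2N/K^2 .
\end{equation}

The function $\eta\mapsto g_{u\to v}$ is concave and piecewise linear. Away from its corners, its slope is the size of any minimizer. The slope exceeds $L$ on an interval, and within this interval the edge is a tie on a set of length at most $2K\zeta/L$. Averaging over $[p\zeta,2p\zeta]$, we find $\eta$ for which the ties with a minimizer larger than $L$ number at most $2dKN/(pL)\le p^2N/(4K^2)$.

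If $g_v\le K\zeta$, its minimizers have size at most $K\zeta/\eta\le L$. So every other $v\in D$ belongs to $D$ on account of a minimizer of size at most $L$. Since $\eta\le\zeta$, one of the following holds for such a $v$:
\begin{itemize}
\item[(i)] the ball of radius $L+2$ around $v$ does not induce a tree;
\item[(ii)] this ball contains a vertex where $a>\zeta$;
\item[(iii)] $v$ or one of its neighbors is $(L,(K+2L)\zeta)$-resonant.
\end{itemize}
Case (i) concerns $o(N)$ vertices. By Lemma~\ref{res}, we can choose $\zeta_0$ so that (iii) concerns at most $p^2N/(4K^2)$. Case (ii) concerns at most $d^{L+3}\rho_0N/\zeta$ vertices, which obeys the same bound for small $\rho_0$. This proves \eqref{D}. We keep this value of $\eta$.

\emph{Step 3: summing over trees.} For a subtree $S$, with $D$ lifted to the cover, put
\[
U(S)=\zeta^{-1}c_{\bar b+\eta}(S)+p|S|+K|S\cap D|,\qquad \nu(S)=e^{-pU(S)+p^2|S|/2}.
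\]
We claim that, for every vertex $o$ of the cover,
\begin{equation}\label{sum}
\sum_{S\ni o}\nu(S)\le p^2/2 .
\end{equation}
It suffices to bound the sum over subtrees of any fixed maximal depth. By \eqref{decomp}, that sum equals
\[
e^{-pg_o/\zeta-p^2/2-pK1_D(o)}\prod_wZ_{w\to o},
\]
where
\begin{align*}
Z_{u\to v}&=e^{-p(x_{uv}-g_{u\to v})_+/\zeta}+e^{-p(g_{u\to v}-x_{uv})_+/\zeta}\,Y_{u\to v},\\
Y_{u\to v}&=e^{-p^2/2-pK1_D(u)}\prod_{w\ne v}Z_{w\to u},
\end{align*}
and $Y_{u\to v}=0$ when $u$ lies beyond the maximal depth.

We check by induction that $Y\le1$. If $Y_{w\to u}\le1$, then $Z_{w\to u}\le2$, and $Z_{w\to u}\le1+e^{-pK}$ unless $w\to u$ is a tie. For $u\notin D$, the product at $u$ is therefore at most $\exp(de^{-pK})\le e^{p^2/2}$. For $u\in D$, it is at most $2^d\le e^{pK}$. In both cases $Y_{u\to v}\le1$.

The same estimates apply at the root. They bound the sum by $e^{-pg_o/\zeta}\le e^{-pK}$ if $o\notin D$, and by $2^de^{-pK}$ if $o\in D$. This proves \eqref{sum}.

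\emph{Step 4: the probability.} An induced tree $S$ of $G$ lifts to a subtree of the same cost, and Chernoff's bound gives $\P(U(S)+z(S)<0)\le\nu(S)$. For a vertex $o$ of $G$, consider the event that $U(S)+z(S)\ge0$ for all induced trees containing $o$. It is increasing in $z$, and by \eqref{sum} its probability is at least $1-p^2/2$. Increasing events are positively correlated under a product measure \cite{Harris}. Hence all $N$ events hold with probability at least $(1-p^2/2)^N\ge e^{-p^2N}$.

When they do, $z+r$ satisfies \eqref{event}, where
\[
r=\eta/\zeta+2p+K1_D+(b-b')/\zeta .
\]
By \eqref{D}, $\|r\|_2\le6p\sqrt N$. For any Borel set $\mathcal C$, a change of variables and the Cauchy--Schwarz inequality give $\P(z\in\mathcal C)\ge\P(z+r\in\mathcal C)^2e^{-\|r\|_2^2}$. The lemma follows.
\end{proof}

\subsection{Exponentially many configurations}

For one configuration, the event \eqref{event} may be exponentially unlikely. We now show that a positive entropy makes up for this, whatever the overlaps between the configurations.

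Equip the symmetric $N\times N$ matrices with the Hilbert--Schmidt norm. For a nonzero vector $u$, let $Q_u$ be the orthogonal projection of $\R^N$ onto $u^\perp$. Then $P_u\Gamma=\Gamma-Q_u\Gamma Q_u$ defines an orthogonal projection on symmetric matrices.

\begin{lemma}\label{geom}
For every $\eps>0$ there is $\lambda\ge2$ such that the following holds for large $N$. Let $\langle\cdot\rangle$ be the average over a probability measure on $\{\pm1\}^N$ whose atoms are at most $e^{-\eps N}$. Let $\xi_\s$ be matrices with $P_\s\xi_\s=\xi_\s$. Then
\[
\|\langle\xi_\s\rangle\|^2\le(1-1/\lambda)\,\big\langle\|\xi_\s\|^2\big\rangle .
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ with $h(\delta)<\eps$. We first show that there is $c\in(0,1]$, independent of $N\geq3$, such that
\begin{equation}\label{three}
\max_{i=1,2,3}\|Q_{u_i}\Gamma Q_{u_i}\|^2\ge c\|\Gamma\|^2
\end{equation}
for all unit vectors $u_1,u_2,u_3$ with $|u_i\cdot u_j|\le1-2\delta$ for $i\ne j$.

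In dimension three, a quadratic form that vanishes on the three planes $u_i^\perp$ is divisible by three non-proportional linear forms, so it is zero. Compactness then gives \eqref{three}. In general, split $\Gamma$ into blocks according to a three-dimensional space containing the $u_i$. The sum $\sum_i\|Q_{u_i}\Gamma Q_{u_i}\|^2$ splits accordingly. It controls the $3\times3$ block by the case just treated. It controls the off-diagonal blocks because $Q_{u_1}+Q_{u_2}\ge2\delta\,\mathrm{Id}$. The last block is unchanged by the projections. This proves \eqref{three}.

Let $\|\Gamma\|=1$. By \eqref{three}, the set of $\s$ with $\|Q_\s\Gamma Q_\s\|^2<c$ contains no three points whose overlaps are all at most $1-2\delta$ in absolute value. It is therefore covered by four Hamming balls of radius $\delta N$, and its measure is at most $4e^{(h(\delta)-\eps)N}\le1/2$. Hence $\langle\|P_\s\Gamma\|^2\rangle\le1-c/2$, and
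\[
\big(\Gamma\cdot\langle\xi_\s\rangle\big)^2=\langle P_\s\Gamma\cdot\xi_\s\rangle^2\le(1-c/2)\,\big\langle\|\xi_\s\|^2\big\rangle .
\]
Maximize over $\Gamma$ and take $\lambda=2/c$.
\end{proof}

The next lemma is in the spirit of the estimates for adding one constraint to a perceptron \cite{Tal,NaS}, but it concerns the whole vector of local fields, and the constraint may depend on $\s$. The Brownian reweighting in its proof is related to stochastic localization \cite{Eldan}.

\begin{lemma}\label{steer}
For every $\eps\in(0,1)$ there is $\theta>0$ such that the following holds for large $N$. Let $A\subset\{\pm1\}^N$ with $|A|\ge e^{2\eps N}$. For each $\s\in A$, let $\mathcal C_\s\subset\R^N$ be a Borel set with $\P(W\s\in\mathcal C_\s)\ge e^{-\theta N}$. Then, with probability at least $1-\eps$,
\[
\#\{\s\in A:\ W\s\in\mathcal C_\s\}\ge e^{-\eps N}|A| .
\]
\end{lemma}

\begin{proof}
Take $\lambda$ from Lemma~\ref{geom} and put $\theta=\eps^2/\lambda$. Write $W=\sqrt{2/N}\,X_1$, where $X_t$ is a standard Brownian motion in the space of symmetric matrices. Define the martingales
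\[
q_\s(t)=\P(W\s\in\mathcal C_\s\mid X_t).
\]
For $t<1$, $q_\s(t)$ is a smooth positive function of $(t,X_t)$, and it depends on $X_t$ only through $X_t\s$. Hence $dq_\s=q_\s\,\xi_\s\cdot dX$ with $P_\s\xi_\s=\xi_\s$. As $t\to1$, $q_\s(t)$ tends almost surely to the indicator of $W\s\in\mathcal C_\s$.

Put
\[
F_t=\ln\sum_{\s\in A}q_\s(t)^\lambda ,
\]
and let $\langle\cdot\rangle$ be the average with weights $q_\s(t)^\lambda e^{-F_t}$. It\^o's formula gives
\[
dF=\lambda\langle\xi_\s\rangle\cdot dX+\frac{\lambda^2}2\Big[\big(1-1/\lambda\big)\big\langle\|\xi_\s\|^2\big\rangle-\|\langle\xi_\s\rangle\|^2\Big]dt .
\]
The process $\ln|A|-F_t$ is nonnegative, and its initial value is at most $\lambda\theta N=\eps^2N$. Stop it when it reaches $\eps N$. Until then $F_t\ge\eps N$, so the weights are at most $e^{-\eps N}$, and the drift of $F$ is nonnegative by Lemma~\ref{geom}.

The stopped process is thus a nonnegative local supermartingale. By the maximal inequality, it reaches $\eps N$ with probability at most $\eps$. If it does not, let $t\to1$ in $e^{F_t}\ge e^{-\eps N}|A|$.
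\end{proof}

\subsection{Wells}

Call $\s$ a \emph{$(\delta,\gamma)$-well} if $H(\s^S)\ge H(\s)+\gamma N$ whenever $\delta N/2\le|S|\le\delta N$.

Let $W'$ be an independent copy of $W$. For small $\zeta>0$, define $\widetilde H$ by replacing $\kappa W$ in \eqref{ham} with
\[
\kappa_1W+\zeta W',\qquad \kappa_1=\sqrt{(\kappa^2-\zeta^2)_+}\,.
\]
If $\kappa>0$ and $\zeta\le\kappa$, then $\widetilde H$ has the same law as $H$. If $\kappa=0$, it is the Hamiltonian \eqref{ham} with long-range strength $\zeta$. Let $\widetilde\cW_{\delta,\gamma}(I)$ be the number of $(\delta,\gamma)$-wells of $\widetilde H$ in its window $I$.

\begin{proposition}\label{wells}
Let $\eps\in(0,1/6)$. For every small enough $\zeta>0$ there are $\delta\in(0,\eps)$, $\gamma>0$ and $k$ such that, for every interval $I$ and all large $N$,
\[
\E\ln\big(1+\widetilde\cW_{\delta,\gamma}(I^\eps)\big)\ge\E\ln\big(1+\cA_k(I)\big)-5\eps N .
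\]
\end{proposition}

\begin{proof}
The constants are chosen in the following order.
\begin{itemize}
\item[(a)] Take $\theta$ from Lemma~\ref{steer}, and $p<1/2$ with $39p^2\le\theta$.
\item[(b)] Take any $\zeta\le\min(\zeta_0,\eps/3)$, with $\zeta_0$ from Lemma~\ref{cheap}. If $\kappa>0$, require also $\zeta\le p\kappa/3$. Put $\eta=p\zeta$.
\item[(c)] Take $\delta<\eps$ such that Lemma~\ref{barrier} holds for $\widetilde H$ with $\varphi=\eta/8$.
\item[(d)] Put $\rho=\min(\rho_0,\eta\delta/16)$, and take $k$ from Lemma~\ref{compl}.
\end{itemize}

Condition on $G,J,W$ in the high probability events of these lemmas. Let $A$ be the set of almost $k$-stable configurations of $H$ in the window $I$, and suppose that $|A|\ge e^{2\eps N}$. For each $\s\in A$, Lemma~\ref{compl} supplies a field $a$.

The long-range field of $\s$ in $\widetilde H$ is $\tilde b=b'+\zeta z(\s)$, where
\[
b'_v=\kappa_1\s_v(W\s)_v,\qquad z_v(\s)=\s_v(W'\s)_v .
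\]
By (b), $\|b'-b\|_2\le3(\kappa-\kappa_1)\sqrt N\le p\zeta\sqrt N$. The event \eqref{event} is increasing in $z$. So \eqref{law} and Lemma~\ref{cheap} show that $z(\s)$ satisfies it with probability at least $\frac12e^{-38p^2N}\ge e^{-\theta N}$. Apply Lemma~\ref{steer} to $W'$. With probability at least $1-\eps$, at least $e^{-\eps N}|A|$ configurations of $A$ satisfy \eqref{event}.

For each of them, the pair $(x,\tilde b+a-\eta)$ has nonnegative cost on all induced trees. It is therefore almost $\ell$-stable for every fixed $\ell$: take for $B$ the vertices on cycles of length at most $\ell$. Its weights have $\ell^2$ norm $O(\sqrt N)$, because $a\le M$. A second use of Lemma~\ref{compl} gives $a'\ge0$ with $\|a'\|_1\le\rho N$ such that $(x,\tilde b+a+a'-\eta)$ is tree-stable. For $\delta N/2\le|S|\le\delta N$, Lemma~\ref{barrier} now yields
\[
\tfrac12\big[\widetilde H(\s^S)-\widetilde H(\s)\big]\ge\eta\delta N\Big(\frac12-\frac18-\frac18\Big).
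\]
So $\s$ is a $(\delta,\gamma)$-well with $\gamma=\eta\delta/2$. It lies in the window $I^\eps$, since $|\widetilde H-H|\le3\zeta N\le\eps N$.

Thus, with probability at least $1-2\eps$,
\[
\ln\big(1+\widetilde\cW_{\delta,\gamma}(I^\eps)\big)\ge\ln(1+|A|)-3\eps N ,
\]
the case $|A|<e^{2\eps N}$ being trivial. Take expectations and use $\ln(1+|A|)\le N$.
\end{proof}

\section{The model with a long-range interaction}\label{long}

\subsection{States contain stable configurations}

The following argument has much in common with the analysis of locally stationary distributions in \cite{Liu}.

\begin{lemma}\label{upper}
For every $k$ and every small enough $T>0$, w.h.p.\ $\cP_T(I)\le\cA_k(I)$ and $\cM_T(I)\le\cA_k(I)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of configurations that are not almost $k$-stable, and let $\s\in\mathcal B$. By \eqref{apriori}, at most $N/(2k)$ vertices have $M_v>R:=C\sqrt{2k}$. More than $N/(2k)$ connected sets $S$ avoid these vertices and satisfy $|S|\le k$ and $c_b(S)<-1/k$. Otherwise these vertices, together with one vertex from each such set, would form an admissible exceptional set $B$.

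For such an $S$ and large $N$, \eqref{cost} gives $H(\s^S)\le H(\s)-1/k$. Flip the spins of $S$ one at a time, in increasing order. The energy along this path stays below $H(\s)+2kR+1$. For any function $\psi$, therefore,
\begin{multline*}
\pi(\s)\psi(\s)^2\le2e^{-1/(kT)}\pi(\s^S)\psi(\s^S)^2\\
+2k\,e^{(2kR+1)/T}\sum_{\text{steps }\{\s',\s''\}}\min\{\pi(\s'),\pi(\s'')\}\big(\psi(\s')-\psi(\s'')\big)^2 .
\end{multline*}
Sum over all these pairs $(\s,S)$. A vertex belongs to at most $C_k$ connected sets of size at most $k$. So a configuration appears as $\s^S$ at most $C_kN$ times, and a step appears at most $2C_k$ times. We obtain
\[
\pi(\psi^21_{\mathcal B})\le4kC_k\,e^{-1/(kT)}\pi(\psi^2)+\frac{C_{k,T}}N\,\cD(\psi).
\]
Suppose that $\cD(\psi)\le\max(\omega_N,\sqrt N)\,\pi(\psi^2)$. For small $T$ and large $N$, the right side is at most $\pi(\psi^2)/2$. So a nonzero $\psi$ of this kind cannot be supported in $\mathcal B$.

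In particular, every pure state contains an almost $k$-stable configuration. Likewise, restriction to the almost $k$-stable configurations of the window is injective on any space in the definition of $\cM_T(I)$.
\end{proof}

\subsection{Wells contain states}

We use the pinning lemma \cite{Mon,RT}, which was applied to pure state decompositions in \cite{CP}. It states that for every probability measure on $\{\pm1\}^N$ and every $m\ge1$ there is a set $U$ of at most $m$ sites such that
\begin{equation}\label{pin}
\E_{\s_U}\,\frac1{N^2}\sum_{u,v}\mathrm{Cov}(\s_u,\s_v\mid\s_U)^2\le\frac2m .
\end{equation}

\begin{lemma}\label{lower}
Let $\delta<1/6$ and $T\le\gamma/2$. Suppose that the window $I$ contains $n$ configurations that are $(\delta,\gamma)$-wells, and put $I'=I^{C\sqrt\delta}$. For large $N$, each of $\cN_{\delta N/2}(I')$, $\cM_T(I')$ and $\cP_T(I')$ is at least $e^{-h(3\delta)N}n$.
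\end{lemma}

\begin{proof}
Choose at least $e^{-h(3\delta)N}n$ wells at mutual distance greater than $3\delta N$. The balls of radius $\delta N$ around them are disjoint and non-adjacent. By \eqref{apriori}, they lie in the window $I'$. Let $\Lambda$ be one of these balls, with center $\s$.

A minimizer of $H$ in $\Lambda$ is at distance less than $\delta N/2$ from $\s$. It is therefore $(\delta N/2)$-stable.

A move out of $\Lambda$ starts from a configuration of energy at least $H(\s)+\gamma N$. Hence
\[
\cD(1_\Lambda)\le N2^Ne^{-\gamma N/T}\pi(\s)\le e^{-N}\pi(\Lambda).
\]
The indicators of the balls are orthogonal both for $\pi$ and for $\cD$. This gives the bound on $\cM_T$.

Finally, apply \eqref{pin} to $\pi(\cdot|\Lambda)$ with $m=\lfloor N^{1/3}\rfloor$. Split $\Lambda$ into pieces $\Lambda_j$ according to the value of $\s_U$. A move out of a piece either leaves $\Lambda$ or flips a spin of $U$, so $\sum_j\cD(1_{\Lambda_j})\le(m+1)\pi(\Lambda)$. By Markov's inequality, a piece drawn with probability $\pi(\Lambda_j|\Lambda)$ violates \eqref{ps} with probability $o(1)$. Thus every ball contains a pure state.
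\end{proof}

\subsection{Proof of Theorem~\ref{t1} and Corollary~\ref{sk}}

Let $\kappa>0$, and let $X$ be any of the five entropies. Lemma~\ref{upper} and the bound $\cN_k\le\cA_k$ give $X(I)\le s_*(I)$. Since $\widetilde H$ has the law of $H$, Proposition~\ref{wells} and Lemma~\ref{lower} give
\begin{equation}\label{low}
X\big(I^{\eps+C\sqrt\eps}\big)\ge s_*(I)-5\eps-h(3\eps).
\end{equation}
Letting $\eps\to0$, we find
\[
X(I)\le s_*(I)\le X(I^\alpha)\qquad\text{for all }\alpha>0 .
\]
Hence $X$ and $s_*$ agree at every energy and in total.

For the last assertion of the theorem, take $k$ from Proposition~\ref{wells} and consider
\[
\frac1N\Big[\ln\big(1+\cA_k(\R)\big)-\ln\big(1+\cN_{f(N)}(\R)\big)\Big].
\]
This variable is bounded and w.h.p.\ nonnegative, and its mean is at most $5\eps+h(3\eps)+o(1)$. The same bound therefore holds for its $L^1$ norm, and likewise with $f'$ in place of $f$. The assertion follows, since $\eps$ is arbitrary and $\cN_k(\R)\ge1$ for all $k$. \qed

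\medskip
For the corollary, let $G$ have no edges. Repeat the proof of Proposition~\ref{wells}, taking for $A$ the $1$-stable configurations in the window. These satisfy $b_v\ge\kappa W_{vv}$, so the constant field $a=\kappa N^{-1/3}$ can be used in Lemma~\ref{cheap}. Applied to single vertices, \eqref{event} then shows that the selected configurations are $p\zeta$-gapped for $\widetilde H$ when $N$ is large. So the entropy of the $p\zeta$-gapped configurations in $I^\eps$ is at least $\Phi[\cN_1(I)]-5\eps$. Conversely, every gapped configuration is $1$-stable. \qed

\section{Removing the long-range interaction}\label{pure}

We now assume the hypotheses of Theorem~\ref{t2}. At $\kappa=0$ we must show by a different argument that the defects allowed in $\cA_k$ can be repaired. The danger is that a few defects start a macroscopic avalanche.

\begin{lemma}\label{repair}
Let $\kappa=0$. For all $k$ and $\eps>0$ there is $k'$ such that w.h.p.\ every almost $k'$-stable configuration is within Hamming distance $\eps N$ of a $k$-stable one.
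\end{lemma}

\begin{proof}
Put $\Delta=d^{2k+1}$, and choose $\tau>0$ so that the bound \eqref{q} satisfies
\[
e\,2^{d+1}q(k,\tau)^{1/(2\Delta)}\le1/2 .
\]
Call a vertex good if it is not $(k,\tau)$-resonant. Recall that at $\kappa=0$ this does not depend on the configuration. Put $\varphi=\tau/(16k)$, and take $\delta\le\eps$ for which Lemma~\ref{barrier} holds. Take $\rho\le\min(\varphi\delta,1/2)$ with $h(\rho)\le\delta/2$.

W.h.p., in every set of $n\ge\delta N/2$ vertices with at most $\rho N$ connected components, at least half of the vertices are good. Indeed, such a set is specified by one root in each component and by the list of neighbors included at each vertex. There are thus at most $e^{h(\rho)N}2^{dn}\le(e\,2^d)^n$ such sets. By the independence used in Lemma~\ref{res}, each of them fails with probability at most $2^nq(k,\tau)^{n/(2\Delta)}$. The union bound is at most $\sum_{n\ge\delta N/2}2^{-n}$.

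Let $k'\ge k$ be large and let $\s$ be almost $k'$-stable, with exceptional set $B$. Let $B'$ consist of $B$ and the $(k,1/k')$-resonant vertices. Every connected set of size at most $k$ and negative cost meets $B'$. By Lemmas~\ref{res} and~\ref{compl}, we can choose $k'$ so that $|B'|\le\rho N$ and so that $(x,b+a)$ is tree-stable for some $a\ge0$ with $\|a\|_1\le\rho N$.

Starting from $\s$, flip connected sets of size at most $k$ that lower the energy, as long as there are any. Costs add over connected components, so the final configuration is $k$-stable. Let $U$ be the union of the sets flipped so far. A newly flipped set either meets or is adjacent to $U$, or it still has its initial cost and so meets $B'$. Hence $U$ has at most $\rho N$ components at all times.

Suppose that $|U|$ reaches $\delta N/2$, and consider the first such time, at which $|U|\le\delta N$. At least $\delta N/4$ vertices of $U$ are good. A flip involving a good vertex lowers the energy by at least $2\tau$, so the energy has dropped by at least $\tau\delta N/(2k)$. But the current configuration differs from $\s$ only inside $U$, and Lemma~\ref{barrier} with $\eta=0$ bounds the drop by
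\[
2(\rho+\varphi\delta)N\le\frac{\tau\delta N}{4k}.
\]
This is a contradiction, so the descent ends with $|U|<\delta N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Lemma~\ref{repair} and \eqref{apriori} give $\cA_{k'}(I)\le e^{h(\eps)N}\cN_k(I^{C\sqrt\eps})$ w.h.p. Therefore
\begin{equation}\label{zero}
s^0_\infty(I)\le s^0_*(I)\le s^0_\infty(I^\alpha)\qquad\text{for all }\alpha>0 .
\end{equation}

Next, apply Proposition~\ref{wells} to the unperturbed model. Now $\widetilde H$ is the model with long-range strength $\zeta$, and every small enough $\zeta$ is allowed. As in \eqref{low}, we obtain
\begin{equation}\label{inf}
\liminf_{\kappa\downarrow0}X^\kappa(I^\alpha)\ge s^0_*(I).
\end{equation}

For the converse, fix $k$. Since $\|b\|_2\le3\kappa\sqrt N$, for small $\kappa$ at most $N/(2k)$ vertices have $|b_v|>1/(2k^2)$. Adding them to the exceptional set shows that an almost $2k$-stable configuration at strength $\kappa$ is almost $k$-stable at strength $0$. The two energies differ by at most $3\kappa N/2$. Together with $X^\kappa\le s^\kappa_*$, this gives
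\begin{equation}\label{sup}
\limsup_{\kappa\downarrow0}X^\kappa(I)\le s^0_*(I^\alpha).
\end{equation}
The theorem follows from \eqref{zero}, \eqref{inf} and \eqref{sup}.
\end{proof}

\section{Conclusion}

Once any amount of long-range disorder is present, the question raised in \cite{PPR} has a simple answer. The entropy of the local ground states does not depend on the choice of $f(N)$ between $1$ and $N$. It is the large $k$ limit of the entropy of $k$-stable configurations, and it is the zero temperature limit of the complexity, static or dynamic. An individual $k$-stable configuration may well be marginal. But at an arbitrarily small loss of entropy there are as many wells with extensive barriers, at almost the same energy. For continuous couplings, the $k\to\infty$ entropy of the unperturbed Bethe lattice is thus the complexity measured with an infinitesimal SK interaction.

Two questions remain open here. First, we have compared the entropies without evaluating them, and we have neither assumed nor proved that they are positive. Second, at $\kappa=0$ exactly, Lemma~\ref{upper} and \eqref{zero} show only that the other four entropies are at most $s_\infty$. Our proof of the reverse inequality needs the long-range interaction in Lemma~\ref{geom}. If only the lattice couplings are resampled, a bond may have the same value of $\s_u\s_v$ in all the configurations counted, and their entropy then gives no control over it.

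\end{document}
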